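# The Normal-Generalised Gamma-Pareto process: Sharp thresholds for self-decomposability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayed, Lee and Caron proved that the generalised gamma-Pareto subordinator is self-decomposable when its jump-activity parameter is nonnegative, and deduced the same for the associated real-valued subordinated Brownian motion. We determine how far both statements extend. For the subordinator, we give a necessary and sufficient condition for self-decomposability of every order, with sharp thresholds. For the subordinated process with drift in $\mathbb R^d$, we show that self-decomposability holds exactly up to a critical drift, and we identify the parameters for which this drift is zero, finite or infinite. The second result comes from a theorem on general subordinators, which extends Sato's one-dimensional inheritance theorem to all dimensions.

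## 1 Introduction

Self-decomposable distributions are the stationary laws of Lévy-driven Ornstein-Uhlenbeck processes, which makes them a basic ingredient of stochastic volatility models (Barndorff-Nielsen and Shephard, 2001). A random vector $X$ is *self-decomposable* if, for each $b\in(0,1)$,
$$X\overset d= bX+X^{(b)}\tag{1}$$
with $X^{(b)}$ independent of $X$. For $n\ge2$, it is *$n$ times self-decomposable* if every $X^{(b)}$ is $n-1$ times self-decomposable. These laws form the class $L_{n-1}$ of Urbanik (1972).

The generalised gamma-Pareto (GGP) subordinator $Z$ of Ayed et al. (2019, 2020) has a jump-activity parameter $\sigma<1$ and a tail exponent $\tau>0$. Proposition 1 of Ayed et al. (2020) states that $Z_t$ is self-decomposable if $\sigma\ge0$. Higher orders are not considered there. For tempered $\alpha$-stable laws, which include the GGP laws with $\tau>\sigma=\alpha>0$, Barndorff-Nielsen et al. (2006) obtained order two for $\alpha\ge1/4$, a sharp bound, and order three for $\alpha\ge2/3$.

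A second question is whether the property passes from a subordinator $Z$ to $X_t=\mu Z_t+B_{Z_t}$, where $B$ is a Brownian motion in $\mathbb R^d$. It does if $d=1$ (Sato, 2001, extending Halgreen, 1979) or $\mu=0$ (Barndorff-Nielsen et al., 2001). For $d\ge2$ and $\mu\neq0$ it can fail (Takano, 1989; Grigelionis, 2007). Buchmann et al. (2020, Corollary 3.1) showed that it fails whenever $Z$ is a generalised gamma convolution whose Thorin measure satisfies $0<\int u^{1/2}U(du)<\infty$. They also constructed a self-decomposable example with nonzero drift. We know of no earlier description of the set of admissible drifts.

In this paper we obtain the following results.

- The GGP law is $n$ times self-decomposable if and only if $\sigma\ge0$ and at most $n$ explicit inequalities hold. They hold for all $\tau$ exactly when $\sigma\ge\sigma_n$, where $\sigma_3=(2+2^{1/3})/6<2/3$, $0.84<\sigma_4\le0.85$ and $\sigma_5>1$ (Theorem 2).
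- For large $n$, the admissible $\tau$ lie in a window around $\sigma$, whose width we find with the exact constant (Theorem 3).
- For any subordinator with a Lévy density, the drifts for which $X_t$ is self-decomposable form a centred closed ball, if there are any. We characterise when this ball is all of $\mathbb R^d$ and, under a tail condition, when it is larger than $\{0\}$ (Theorem 5).
- For the normal GGP (NGGP) process in dimension $d\ge2$, some nonzero drift is admissible if and only if $\sigma>0$ and $d\le2\tau+1$. All drifts are admissible if and only if $d=2$ and $\min(\sigma,\tau)\ge1/2$. We also find the asymptotics of the critical drift in high dimension (Theorem 4).

Section 2 contains these results, and Section 3 interprets them for Ornstein-Uhlenbeck models. The longer estimates are in the appendices.

**Notations.** We write $D$ for the operator $Df(w)=-wf'(w)$, which commutes with dilations, and $\chi^2_d$ for a chi-squared variable with $d$ degrees of freedom. The symbol $\sim$ means that the ratio tends to one. Constants $C$ may change from line to line.

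We use the following criterion (Sato, 1980; for $n=1$, see also Sato, 1999, Theorem 15.10). Suppose that an infinitely divisible law has Lévy measure $\lambda(d\xi)k_\xi(r)\,dr/r$ in polar coordinates.

- It is self-decomposable if and only if $k_\xi$ has a nonincreasing version for $\lambda$-almost every $\xi$.
- If the $k_\xi$ are smooth, it is $n$ times self-decomposable if and only if $D^jk_\xi\ge0$ for $1\le j\le n$ and $\lambda$-almost every $\xi$.

For a Lévy density $\nu$ on $\mathbb R^d$, one takes $k_\xi(r)=r^d\nu(r\xi)$. In particular, none of the properties below depends on $t>0$.

## 2 The NGGP process

### 2.1 Generalised gamma subordinator

Up to scaling, the generalised gamma subordinator has Lévy intensity $w^{-1-\sigma}e^{-w}$. Define monic polynomials $P_n=P_n(\cdot\,;\sigma)$ of degree $n$ by
$$D^n(w^{-\sigma}e^{-w})=w^{-\sigma}e^{-w}P_n(w),\qquad\text{so that}\quad P_0=1,\quad P_{n+1}=(\sigma+w)P_n-wP_n'.\tag{2}$$
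Let $\sigma_n=\inf\{\sigma\ge0:P_n\ge0\text{ on }(0,\infty)\}$.

**Proposition 1.** *For $\sigma\ge0$, we have $P_n\ge0$ on $(0,\infty)$ if and only if $\sigma\ge\sigma_n$. The sequence $(\sigma_n)$ is nondecreasing, and*
$$\sigma_1=0,\qquad\sigma_2=\frac14,\qquad\sigma_3=\frac{2+2^{1/3}}6=0.5433\ldots,\qquad0.84<\sigma_4\le0.85,\qquad\sigma_5>1.\tag{3}$$

**Proof.** If $f(\infty)=0$, then $f(w)=\int_w^\infty Df(v)\,dv/v$. Hence $P_n\ge0$ implies $P_j\ge0$ for all $j\le n$. Leibniz's rule gives
$$P_n(w;\sigma+h)=\sum_{j=0}^n\binom njh^{n-j}P_j(w;\sigma).$$
Together with continuity in $\sigma$, this proves the first two assertions.

With $y=\sigma+w$, we have
$$P_1=y,\qquad P_2=y^2-w,\qquad P_3=y^3-3wy+w,\qquad P_4=y^4-6wy^2+4wy+3w^2-w.$$
Thus $\sigma_1=0$, $\sigma_2=\max_w(\sqrt w-w)=1/4$, and
$$\sigma_3=\max_{y>1/3}\Big(y-\frac{y^3}{3y-1}\Big).$$
The derivative of the last function has the sign of $2y^3-(2y-1)^3$. The maximum is therefore attained at $y=1/(2-2^{1/3})$, which gives the stated value.

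Next, $P_4(1.56;0.84)=-0.0192$, whereas
$$P_4(w;0.85)=(w^2-1.3w-0.35)^2+(0.145w^2-0.3885w+0.39950625).$$
This is positive because the last quadratic has negative discriminant. Finally, $P_5(w;1)=w^5-5w^4+5w^3+w+1$ equals $-5$ at $w=2$. ∎

A tempered $\alpha$-stable law on $\mathbb R^d$ (Rosiński, 2007) has $k_\xi(r)=r^{-\alpha}\int e^{-ru}Q_\xi(du)$. Hence *all such laws are $n$ times self-decomposable if and only if $\alpha\ge\sigma_n$*. Necessity follows by taking $Q_\xi=\delta_1$.

### 2.2 Generalised gamma-Pareto subordinator

#### 2.2.1 Definition

Let $\eta,c,\tau>0$ and $\sigma<1$, and put $a=\tau-\sigma>-1$. The GGP subordinator $Z$ has no drift and Lévy intensity
$$\rho(w)=\frac{\eta}{\Gamma(1-\sigma)}\frac{k(cw)}w,\qquad k(w)=w^{-\tau}\big[\gamma(a+1,w)+w^ae^{-w}\big],\tag{4}$$
where $\gamma$ is the lower incomplete gamma function. The bracket has derivative $aw^{a-1}e^{-w}$ and tends to $\Gamma(a+1)$ at infinity. It follows that
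$$k(w)=\Gamma(a+1)w^{-\tau}-a\int_1^\infty v^{\tau-1}(vw)^{-\sigma}e^{-vw}\,dv,\tag{5}$$
$$k(w)=a\int_0^1v^{\tau-1}(vw)^{-\sigma}e^{-vw}\,dv\qquad\text{if }a>0.\tag{6}$$
Expanding (4) also gives
$$k(w)=w^{-\sigma}\Big(1+a\sum_{j\ge1}\frac{(-w)^j}{j!\,(a+j)}\Big).\tag{7}$$

#### 2.2.2 Properties

**Order of self-decomposability.** Define
$$I_n(w)=\int_w^\infty u^{a-1}e^{-u}P_n(u)\,du,\tag{8}$$
which is a finite linear combination of incomplete gamma functions.

**Theorem 2.** *The variable $Z_t$ is self-decomposable if and only if $\sigma\ge0$, and it is then a generalised gamma convolution for every $\tau>0$. For $\sigma\ge0$ and $n\ge1$, the following hold.*

1. *$Z_t$ is $n$ times self-decomposable if and only if $aI_n(w)\le\tau^n\Gamma(a+1)$ at each positive root $w$ of $P_n$.*
2. *This is the case for every $\tau>0$ if and only if $\sigma\ge\sigma_n$.*
3. *If $0<\sigma<\sigma_n$, the values $\tau\ge\sigma$ for which it is the case form a compact interval containing $\sigma$. If $\sigma=0$, then $Z_t$ is never twice self-decomposable.*

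**Proof.** If $\sigma<0$, then $k>0$ and $k(0+)=0$, so $k$ is not nonincreasing. If $\sigma\ge0$, then $k$ is completely monotone, by (5) when $a\le0$ and by (6) when $a>0$. This property characterises generalised gamma convolutions (Bondesson, 1992, Theorem 3.1.1).

Applying $D^n$ to (5) and (6) gives
$$H_n(w):=w^\tau D^nk(w)=\tau^n\Gamma(a+1)-aI_n(w),\tag{9}$$
$$H_n(w)=a\int_0^wu^{a-1}e^{-u}P_n(u)\,du\qquad\text{if }a>0.\tag{10}$$
Every $D^jk$ vanishes at infinity. As in Proposition 1, $D^nk\ge0$ then implies $D^jk\ge0$ for $j\le n$. So $Z_t$ is $n$ times self-decomposable if and only if $H_n\ge0$.

*Part 1.* If $a=0$, then $H_n$ is a positive constant. Suppose $a\ne0$. We have $H_n(\infty)>0$. At the origin, $H_n(0+)=0$ if $a>0$, and $H_n(0+)=+\infty$ if $a<0$, by (7). If $H_n$ takes a negative value, it therefore has a negative interior minimum. Since $H_n'=aw^{a-1}e^{-w}P_n$, this minimum is at a root of $P_n$.

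*Part 2.* If $P_n\ge0$, then $H_n\ge0$, by (9) when $a\le0$ and by (10) when $a>0$. Conversely,
$$w^{-a}H_n(w)=a\int_0^1v^{a-1}e^{-vw}P_n(vw)\,dv\longrightarrow e^{-w}P_n(w)\qquad(a\to\infty).$$
So the property fails for all large $\tau$ when $\sigma<\sigma_n$.

*Part 3.* Suppose that $H_n\ge0$ for some $a>0$, and let $0<a'<a$. Since $H_n(u)=O(u^a)$ at zero, integration by parts gives
$$a\int_0^wu^{a'-1}e^{-u}P_n(u)\,du=w^{a'-a}H_n(w)+(a-a')\int_0^wu^{a'-a-1}H_n(u)\,du\ge0.$$
The admissible $\tau\ge\sigma$ thus form an interval containing $\sigma$. It is closed by (9) and bounded by the proof of Part 2. If $\sigma=0$, then $P_2=w^2-w$, and (10) shows that $H_2<0$ on $(0,1)$. ∎

For example, let $0<\sigma<1/4$ and $\tau>\sigma$. Only the larger root $w_+=(1-2\sigma+\sqrt{1-4\sigma})/2$ of $P_2$ is a local minimum of $H_2$. Hence $Z_t$ is twice self-decomposable exactly when
$$\tau^2\gamma(a,w_+)\ge(\tau+\sigma+w_+)w_+^ae^{-w_+}.$$

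**High orders.** For $\tau=\sigma$ the subordinator is stable, and self-decomposable of all orders. The next result shows how close to $\sigma$ the tail exponent must be for order $n$. Put
$$M_n=\frac{\pi\sqrt2}{(\pi^2+4)^{1/4}}\,\frac1n\Big(\frac{2n}{\pi e}\Big)^n,\qquad\delta_n=\frac{\sigma^n}{M_n}.\tag{11}$$

**Theorem 3.** *Fix $\sigma,\varepsilon\in(0,1)$. For all sufficiently large $n$ and all $\tau>0$, the variable $Z_t$ is $n$ times self-decomposable if $|\tau-\sigma|\le(1-\varepsilon)\delta_n$, and is not if $|\tau-\sigma|\ge(1+\varepsilon)\delta_n$.*

**Proof.** Let $y_n=2n/\pi$. By Proposition 7 in Appendix B, both $\sup_{w\ge1}I_n$ and $-\inf_{w\ge1}I_n$ are asymptotic to $y_n^aM_n$, uniformly in $a\in(-\sigma,1]$. If $|a|\le2\delta_n$, then $na\to0$, so that $y_n^a\to1$ and $\tau^n\Gamma(a+1)\sim\sigma^n$.

Suppose that $|a|\le(1-\varepsilon)\delta_n$. By (9), $H_n>0$ on $[1,\infty)$ for large $n$. For $w\le1$, the series (7) and the inequality $j^n\le n!\,2^{-n}e^{2j}$ give
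$$|w^\sigma D^nk(w)-\sigma^n|\le2|a|\sum_{j\ge1}\frac{j^n}{j!}\le2e^{e^2}\delta_n\,n!\,2^{-n}=o(\sigma^n),$$
because $1/2<2/\pi$. Hence $H_n>0$ everywhere.

If $a=(1+\varepsilon)\delta_n$, then (9) takes negative values for large $n$. Larger values of $a$ are excluded by Theorem 2(3), which applies since $\sigma_n>1$ for $n\ge5$.

Finally, let $-\sigma<a\le-(1+\varepsilon)\delta_n$. Then
$$\sup_{w\ge1}aI_n(w)\ge(1+\varepsilon+o(1))\,y_n^a\sigma^n.$$
On this range $\tau\le\sigma e^a$ and $\Gamma(a+1)\le e^{C|a|}$, where $C$ depends only on $\sigma$. Thus $\tau^n\Gamma(a+1)\le y_n^a\sigma^n$ once $n\ge C+\log y_n$, and (9) again takes negative values. ∎

In particular, for $\tau\neq\sigma$ the largest order is finite. It is asymptotic to $\log(1/|a|)/\log\log(1/|a|)$ as $\tau\to\sigma\in(0,1)$.

### 2.3 Normal GGP process

#### 2.3.1 Definition

Let $B$ be a standard Brownian motion in $\mathbb R^d$, independent of $Z$, and let $\mu\in\mathbb R^d$. Set
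$$X_t=\mu Z_t+B_{Z_t},\qquad\kappa=\frac{d-1}2.\tag{12}$$
The NGGP process of Ayed et al. (2020) is the case $d=1$, $\mu=0$, and $\mu$ plays the role of the risk premium in their volatility models. If $B$ has an invertible covariance matrix $\Sigma$, a linear change of variables gives the results below with $|\mu|^2$ replaced by $\mu^\top\Sigma^{-1}\mu$.

#### 2.3.2 Properties

**Theorem 4.** *If $\sigma<0$, then $X_t$ is never self-decomposable. If $\sigma\ge0$, there is $R_d\in[0,\infty]$ such that $X_t$ is self-decomposable if and only if $|\mu|\le R_d$. Exactly one of the following cases occurs.*

1. *If $\min(\sigma,\tau)\ge\kappa$, then $R_d=\infty$.*
2. *If $d\ge2$, and either $\sigma=0$ or $\tau<\kappa$, then $R_d=0$.*
3. *If $0<\sigma<\kappa\le\tau$, then $0<R_d<\infty$. Moreover,*
$$\min\Big(\frac1{256},\frac{8\sigma}{3(d+8\sigma)}\Big)\le\frac{R_d^2}c\le\frac{16\sigma}{d-2-6\sigma},\tag{13}$$
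*where the upper bound is for $d>2+6\sigma$. For fixed $\sigma$, uniformly in $\tau\ge\kappa$,*
$$R_d\sim4\sqrt{c\sigma/d}\qquad(d\to\infty).$$

**Proof.** If $\sigma<0$, the Lévy measure of $X$ is finite and nonzero. This is incompatible with nonincreasing radial functions $k_\xi$.

Let $\sigma\ge0$. The existence of $R_d$ follows from Theorem 5 below. Brownian scaling shows that $R_d$ is proportional to $\sqrt c$, so we take $c=1$.

By (5) and (6), the function $w^{\min(\sigma,\tau)}k(w)$ is nonincreasing. Also, $k(w)\sim w^{-\sigma}$ at zero and $k(w)\sim\Gamma(a+1)w^{-\tau}$ at infinity. Hence $w^\kappa k(w)$ is nonincreasing exactly when $\kappa\le\min(\sigma,\tau)$. By Theorem 5(2), this is the condition for $R_d=\infty$.

Let $d\ge2$. If $\sigma=0$, then $k(w)=1+O(w)$ at zero. If $\tau<\kappa$, then $w^\kappa k(w)\to\infty$ at infinity. In both cases Theorem 5(3) gives $R_d=0$.

The bounds and the asymptotics in case 3 are proved in Appendix C. ∎

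The lower bound in (13) includes the endpoint $\tau=\kappa$. For $0<\sigma<\kappa$, the critical drift therefore jumps from zero to a positive value when $2\tau$ reaches $d-1$.

### 2.4 Generalisations

In this subsection, $Z$ is any subordinator without drift and with a nonzero Lévy intensity $k(w)/w$. Define $X$ by (12), and put $g(w)=w^\kappa k(w)$. For $m\ge0$ and $r>0$, let
$$F_m(r)=\frac{r^d}{\sqrt{2\pi}}\int_0^\infty w^{-d/2-1}e^{-(r-mw)^2/(2w)}k(w)\,dw.\tag{14}$$
In particular, $F_0(r)$ is a constant multiple of $\mathbb E[k(r^2/\chi_d^2)]$. The effect of the small jumps will be measured by
$$\Lambda=\liminf_{r\to0}\frac{-F_0'(r)}{F_0(r)}.$$

**Theorem 5.**

1. *The set of $\mu$ for which $X_t$ is self-decomposable is either empty or of the form $\{\mu\in\mathbb R^d:|\mu|\le R_d\}$ with $R_d\in[0,\infty]$. It is nonempty if $Z_t$ is self-decomposable.*
2. *This set is $\mathbb R^d$ if and only if $g$ has a nonincreasing version. This never happens for $d\ge3$.*

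*Suppose in addition that $d\ge2$ and that $k$ is nonincreasing.*

3. *We have $R_d\le\Lambda$. Moreover, $R_d=0$ if $k(0+)<\infty$ and $k(0+)-k(w)=o(\sqrt w)$ at zero, or if $g(w)\to\infty$ at infinity.*
4. *If $g$ is ultimately nonincreasing, then $R_d>0$ if and only if $\Lambda>0$.*

Parts 1 and 2 rest on the following consequence of the classical reverse martingale property of $S_r/r$.

**Lemma 6.** *Let $S$ be a subordinator with $S_r>0$ almost surely for $r>0$. Let $p\ge0$, and let $f\ge0$ be nonincreasing. Then $r\mapsto\mathbb E[(r/S_r)^pf(S_r)]$ is nonincreasing.*

**Proof.** Let $r<r'$. We have $\mathbb E[S_r\mid S_{r'}]=(r/r')S_{r'}$. For rational $r/r'$ this follows from exchangeability of the increments, and it extends to all $r$ by monotonicity. No moment assumption is needed, since $0\le S_r\le S_{r'}$. Conditional Jensen's inequality gives
$$\mathbb E[(r/S_r)^p\mid S_{r'}]\ge(r'/S_{r'})^p.$$
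Since $f(S_r)\ge f(S_{r'})$, the claim follows. ∎

**Proof of Theorem 5.** Put $m=|\mu|$. By Sato (1999, Theorem 30.1), $X$ has Lévy density
$$\nu(x)=\int_0^\infty(2\pi w)^{-d/2}e^{-|x-\mu w|^2/(2w)}k(w)\frac{dw}w.$$
For a unit vector $\xi$, this gives
$$r^d\nu(r\xi)=(2\pi)^{-\kappa}e^{-(m-\langle\mu,\xi\rangle)r}F_m(r).\tag{15}$$
This expression is continuous in $\xi$. The exponential factor is nonincreasing in $r$, and equals one for some $\xi$. Thus *$X_t$ is self-decomposable if and only if $F_m$ is nonincreasing*.

Let $T_r^m$ be the first passage time at level $r$ of a real Brownian motion with drift $m$. As a process in $r$, it is a subordinator with Laplace exponent $\psi_m(\vartheta)=\sqrt{m^2+2\vartheta}-m$ and density $r(2\pi w^3)^{-1/2}e^{-(r-mw)^2/(2w)}$. Hence
$$F_m(r)=\mathbb E\big[(r/T_r^m)^{d-1}g(T_r^m)\big].\tag{16}$$

*Part 1.* Let $0\le m'<m$, and put $\phi(y)=\sqrt{y^2+2my+m'^2}-m'$. Then $\phi(0)=0$ and
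$$\phi'(y)=\Big(1-\frac{m^2-m'^2}{(y+m)^2}\Big)^{-1/2}.$$
This is a power series in $(y+m)^{-2}$ with nonnegative coefficients, so it is completely monotone. Thus $\phi$ is the Laplace exponent of a subordinator $S$ with unit drift. Take $S$ independent of $T^m$.

Since $\phi\circ\psi_m=\psi_{m'}$, we have $T^m_{S_r}\overset d=T_r^{m'}$. Conditioning on $S_r$ in (16) yields
$$F_{m'}(r)=\mathbb E\big[(r/S_r)^{d-1}F_m(S_r)\big].$$
By Lemma 6, $F_{m'}$ is nonincreasing whenever $F_m$ is. The set of drifts is closed because self-decomposability is preserved by weak limits. If $k$ is nonincreasing, so is $F_0$, and the set contains zero.

*Part 2.* Sufficiency follows from (16) and Lemma 6.

Conversely, suppose that every drift is admissible. As $m\to\infty$, the self-decomposable variables $\langle X_t,\mu\rangle/m^2$ converge to $Z_t$. We may therefore take $k$ nonincreasing and right-continuous.

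Fix a continuity point $w$ of $k$. The density of $T^m_{mw}$ at $v$ is $mw(2\pi v^3)^{-1/2}e^{-m^2(w-v)^2/(2v)}$. Outside any neighbourhood of $w$, its ratio to the density for $m=1$ tends to zero uniformly. Since $F_1(w)<\infty$, formula (16) gives
$$m^{1-d}F_m(mw)\longrightarrow g(w).$$
Thus $g$ is nonincreasing on a dense set, and hence everywhere by right-continuity.

If $d\ge3$, a nonzero nonincreasing $g$ would force $\liminf_{w\to0}wk(w)>0$. This contradicts $\int_0^1k(w)\,dw<\infty$.

*Part 3.* We use the notation of Appendix A. There $\Delta_m(r)=-rF_m'(r)/F_m(r)$, so that $X_t$ is self-decomposable if and only if $\Delta_m\ge0$.

Fix an admissible $m>0$ and let $r\to0$. Since $k$ is nonincreasing, $W$ under $\mathbb E_{r,0}$ is stochastically smaller than $r^2/\chi_d^2$. Hence $b_r:=\mathbb E_{r,0}[e^{-m^2W/2}]\to1$. Because $d\ge2$, we also have
$$\mathbb E_{r,m}[W]=b_r^{-1}\mathbb E_{r,0}[We^{-m^2W/2}]\le C\,\mathbb E_{r,0}[W^{3/4}]=O(r^{3/2}).$$
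Moreover $2\bar s_m(r)\le2\bar s_0(r)/b_r=\Delta_0(r)/b_r$. Identity (18) now gives
$$0\le\Delta_0(r)/b_r+O(r^{3/2})-mr,$$
so $m\le\Lambda$.

Suppose that $k(0+)-k(w)=o(\sqrt w)$. Since $\mathbb E[(\chi_d^2)^{-1/2}]<\infty$, dominated convergence gives $F_0(0+)-F_0(r)=o(r)$. The mean value theorem then gives $\Lambda=0$.

Suppose that $g(w)\to\infty$, and let $m>0$. Then $T_r^m/r\to1/m$ almost surely as $r\to\infty$. By Fatou's lemma in (16), $F_m(r)\to\infty$, so $F_m$ is not nonincreasing.

*Part 4.* By Part 3, only sufficiency remains. Let $\Lambda>0$, let $g$ be nonincreasing on $[w_0,\infty)$, and take $m\le1$.

We first treat large $r$. By (17), $\Delta_m(r)$ has the sign of $\int_0^\infty q(w)g(w)\,dw$, where
$$q(w)=\Big(\frac{r^2}w-d-mr\Big)w^{-\kappa-d/2-1}e^{-(r-mw)^2/(2w)}.$$
The function $q$ changes sign once, from positive to negative, at $w_*=r^2/(d+mr)$. For large $r$ we have $w_*\ge w_0$, and therefore
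$$\int_0^\infty qg\ge g(w_*)\int_{w_0}^\infty q.$$
By (19) and (20) with $\tau=\kappa$, the integral $\int_0^\infty q$ is at least a positive constant times $r^{-d-2\kappa}/(1+2r)$. For $r\ge2w_0$,
$$\int_0^{w_0}q\le r^2\int_0^{w_0}w^{-\kappa-d/2-2}e^{-r^2/(8w)}\,dw,$$
which decays faster than any power of $r$. So there is $r_0$, independent of $m\le1$, such that $\Delta_m\ge0$ on $[r_0,\infty)$.

Now let $r\le r_0$. The function $\Delta_0=2\bar s_0$ is continuous and positive, and $\Lambda>0$. Hence $\Delta_0(r)\ge\lambda r$ on $(0,r_0]$ for some $\lambda>0$. Restrict the integral defining $\bar s_m$ to $w\le m^{-2}$ and use $N_m\le N_0$. This gives
$$\bar s_m(r)\ge e^{-1/2}\Big(\bar s_0(r)-\frac{m^dk(1)}{N_0(r)}\Big).$$
Since $N_0(r)\ge\sqrt{2\pi}\,r^{-d}F_0(r_0)$, identity (18) yields
$$\Delta_m(r)\ge e^{-1/2}(\lambda r-Cm^dr^d)-mr.$$
For small $m>0$, this is nonnegative throughout $(0,r_0]$. ∎

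### 2.5 Comparison to other results and discussion

**Comparison to Ayed et al.** Their Proposition 1 is the sufficiency part of Theorem 2 for $n=1$. They also observed the tempered stable and Thorin representations for $\tau>\sigma$, which correspond to (6). Formula (5) covers $\tau\le\sigma$ as well.

**Comparison to earlier inheritance theorems.** For $d=1$, the sufficiency part of Theorem 5(2) is Theorem 1 of Sato (2001). If $k(w)=\int e^{-uw}U(du)$ and $\int u^{1/2}U(du)<\infty$, then $k(0+)-k(w)=o(\sqrt w)$ by dominated convergence. Theorem 5(3) therefore contains the negative result of Buchmann et al. (2020) quoted in the introduction, and it does not require complete monotonicity. We do not treat their multivariate subordinators.

**Comparison to other models.** For a generalised gamma subordinator with $\sigma>0$, we have $\bar s_0\ge\sigma$, so $\Lambda=\infty$. Theorem 5 then gives Table 1. In every row, $R_1=\infty$.

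| Model | $R_2$ | $R_d$ for $d\ge3$ |
|---|---|---|
| Variance gamma | $0$ | $0$ |
| Normal inverse Gaussian | $\infty$ | positive and finite |
| Normal generalised gamma, $\sigma>0$ | $\infty$ if $\sigma\ge1/2$, otherwise positive and finite | positive and finite |
| Normal stable | $\infty$ if $\sigma\ge1/2$, otherwise $0$ | $0$ |

*Table 1: Critical drift for classical subordinated Brownian motions.*

**Scope.** We have no closed form for $R_d$ in Theorem 4(3). For general subordinators, Theorem 5 need not decide whether $R_d>0$ when $g$ is neither ultimately nonincreasing nor divergent. Higher orders pass from $Z$ to $X$ when $\mu=0$ (Barndorff-Nielsen et al., 2001), and we have not classified them for $\mu\ne0$.

## 3 Ornstein-Uhlenbeck based models

A law is stationary for an equation $dV_t=-\lambda V_t\,dt+dL_t$, with $\lambda>0$ scalar and $L$ a Lévy process, exactly when it is self-decomposable (Sato, 1999, Theorem 17.5). Theorem 4 thus identifies the multivariate NGGP laws that can serve as marginals. A skewed marginal requires $d\le2\tau+1$. For $\tau=2$, close to the estimates of Ayed et al. (2020) for technology stocks, this allows at most five assets.

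For a GGP marginal, the driving process has Lévy intensity proportional to $(Dk)(cw)/w$. Its increments are therefore self-decomposable exactly when the marginal is twice self-decomposable. Theorem 2 determines how many times this construction can be iterated.

## Appendix A: Useful identities

We keep the notation of Section 2.4. Let $\mathbb E_{r,m}$ denote expectation for a variable $W$ with density
$$\frac{w^{-d/2-1}e^{-r^2/(2w)-m^2w/2}k(w)}{N_m(r)},\qquad N_m(r)=\sqrt{2\pi}\,r^{-d}e^{-mr}F_m(r).$$
Differentiating (14) gives
$$\Delta_m(r):=-\frac{rF_m'(r)}{F_m(r)}=\mathbb E_{r,m}[r^2/W]-d-mr.\tag{17}$$

If $k$ is nonincreasing, put
$$\bar s_m(r)=\frac1{N_m(r)}\int_0^\infty w^{-d/2}e^{-r^2/(2w)-m^2w/2}\,(-dk(w)).$$
For smooth positive $k$, this equals $\mathbb E_{r,m}[s(W)]$ with $s=Dk/k$. The function $w^{-d/2}e^{-r^2/(2w)-m^2w/2}k(w)$ vanishes at zero and at infinity. Integrating its differential and using (17) gives
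$$\Delta_m(r)=2\bar s_m(r)+m^2\mathbb E_{r,m}[W]-mr.\tag{18}$$

We also need these quantities for the pure power $k(w)=w^{-\tau}$, with $\tau\ge\kappa\ge1/2$. The integrals converge whether or not $k(w)/w$ is the intensity of a subordinator, and we mark them with a star. Put $p=\tau+\kappa\in[1,2\tau]$ and $z=mr$. The two standard integral representations of the Bessel function $z^{p+1/2}K_{p+1/2}(z)$ give
$$\int_0^\infty y^{p-1/2}e^{-y-z^2/(4y)}\,dy=C_pe^{-z}\Psi(z),\qquad\Psi(z)=\int_0^\infty e^{-u}u^p(u+2z)^p\,du.$$
Substituting $y=r^2/(2w)$ in (14), we obtain
$$F_m^*(r)=C_{\tau,d}\,r^{-2\tau}\Psi(z).\tag{19}$$

Hence $\Delta_m^*(r)$ depends only on $z$. It equals
$$\Delta^*(z)=2\tau-p+p\,\mathbb E\Big[\frac1{1+2z/Y}\Big],$$
where $Y$ has density proportional to $e^{-u}u^p(u+2z)^p$. This variable is stochastically larger than a $\mathrm{Gamma}(p+1,1)$ variable, so $\mathbb E[1/Y]\le1/p$. By Jensen's inequality,
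$$\frac1{1+2z}\le\frac{p^2}{p+2z}\le\Delta^*(z)\le2\tau.\tag{20}$$

## Appendix B: Asymptotics of $I_n$

The following estimate is used in Theorem 3. Its proof applies Laplace's method to a Mellin integral.

**Proposition 7.** *Fix $\sigma\in(0,1)$ and let $y_n=2n/\pi$. Uniformly in $a\in(-\sigma,1]$,*
$$\sup_{w\ge1}I_n(w)\sim-\inf_{w\ge1}I_n(w)\sim y_n^aM_n.$$

**Proof.** Insert the formula $e^{-w}=\frac1{2\pi i}\int_{\Re\zeta=2}\Gamma(\zeta)w^{-\zeta}d\zeta$ in (2) and (8). This gives
$$I_n(w)=\frac1{2\pi i}\int_{\Re\zeta=2}(\sigma+\zeta)^n\Gamma(\zeta)\frac{w^{a-\zeta}}{\zeta-a}\,d\zeta.$$
Deform the contour into the half-lines $\{a+iy:|y|\ge2\}$ and the right half of the circle $|\zeta-a|=2$. No pole is crossed. On the half-circle, the poles are at distance at least one, $|\sigma+\zeta|\le4$, and $|w^{a-\zeta}|\le1$ for $w\ge1$. Hence
$$I_n(w)=\frac1\pi\Re\int_2^\infty f_n(y)w^{-iy}\,dy+O(4^n),\qquad f_n(y)=\frac{(\tau+iy)^n\Gamma(a+iy)}{iy}.$$
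The range $y\le\sqrt n$ contributes $O((2+\sqrt n)^n)$. Both error terms are $o(y_n^aM_n)$.

For $y\ge\sqrt n$, write $y=y_n(1+h)$ with $h=x/\sqrt n$. Stirling's formula gives, uniformly in $a$,
$$\Gamma(a+iy)=\sqrt{2\pi}\,y^{a-1/2}e^{-\pi y/2}e^{i(y\log y-y+\pi(a-1/2)/2)}\big(1+O(1/y)\big).$$
For fixed $x$, we have the three limits
$$(1-i\tau/y)^ne^{i\pi\tau/2}\to1,\qquad n\big(\log(1+h)-h\big)\to-\frac{x^2}2,\qquad y\log\frac y{y_n}-y+y_n\to\frac{x^2}\pi.$$
So there are real numbers $\theta_n$, depending on $a$, such that
$$f_n(y)y_n^{-iy}\mathbf 1_{y\ge\sqrt n}=\sqrt{2\pi}\,y_n^{n+a-3/2}e^{-n}e^{i\theta_n}\varphi_n(x),\qquad\varphi_n(x)\to\varphi(x)=e^{-(1/2-i/\pi)x^2}.$$

For $y\ge\sqrt n$ we have $|1-i\tau/y|^n\le e^2$. Also $\log(1+h)-h\le-h^2/(2+2|h|)$. For $n\ge5$, these bounds give
$$|\varphi_n(x)|\le C\exp\Big(-\frac{x^2}{4+4|x|}\Big).$$
Hence $\varphi_n\to\varphi$ in $L^1(\mathbb R)$, uniformly in $a$.

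Put $\omega=(y_n/\sqrt n)\log(w/y_n)$ and $\widehat\varphi(\omega)=\int\varphi(x)e^{-i\omega x}dx$. Uniformly in $a$ and in $w\ge1$,
$$I_n(w)=\sqrt{\frac2{\pi n}}\;y_n^{n+a-1/2}e^{-n}\Big(\Re\big[e^{i(\theta_n-\sqrt n\,\omega)}\widehat\varphi(\omega)\big]+o(1)\Big).$$
The modulus of the Gaussian integral $\widehat\varphi$ is largest at zero, where it equals $\sqrt{2\pi}\,(1+4/\pi^2)^{-1/4}$. As $\omega$ runs over $[0,2\pi/\sqrt n]$, the phase makes a full turn while $\widehat\varphi(\omega)=\widehat\varphi(0)+o(1)$. The supremum and infimum of the bracket therefore tend to $\pm|\widehat\varphi(0)|$. Multiplying by the prefactor gives $\pm y_n^aM_n$. ∎

## Appendix C: Bounds on the critical drift

We complete the proof of Theorem 4(3). Let $c=1$ and $0<\sigma<\kappa\le\tau$, so that $a>0$ and $\tau\ge1/2$. Let $m>0$ and write $z=mr$.

By (9), $Dk=\tau k-aw^{-\sigma}e^{-w}$. By (6),
$$w^\sigma e^wk(w)=a\int_0^1v^{a-1}e^{(1-v)w}\,dv\ge1+\frac w{a+1}.$$
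These facts give the lower bound in
$$\sigma+\frac{aw}{a+1+w}\le s(w)\le\sigma+w.\tag{21}$$
The upper bound follows by applying $D$ to (6).

**Upper bound.** Let $d>2+6\sigma$. The density of $W$ is a nonincreasing function times the inverse gamma density proportional to $w^{-d/2-\sigma-1}e^{-r^2/(2w)}$. Hence $\mathbb E_{r,m}[W]\le r^2/(d+2\sigma-2)$. If $m\le R_d$, then (18) and (21) imply
$$2\sigma-mr+\frac{2+m^2}{d+2\sigma-2}\,r^2\ge0\qquad\text{for all }r>0.$$
The discriminant must be nonpositive, which gives $m^2(d-2-6\sigma)\le16\sigma$.

**Lower bound for $z\ge\tau$.** We show that $\Delta_m(r)>0$ in this range whenever $m\le1/16$.

Let $G$ be the survival function of the $\mathrm{Gamma}(a,1)$ law. Then $k(w)=\Gamma(a+1)w^{-\tau}(1-G(w))$, and Markov's inequality gives $G(w)\le2^ae^{-w/2}$. By (17), $\Delta_m(r)$ has the sign of
$$\mathbb E^*_{r,m}\big[(r^2/W-d-z)(1-G(W))\big]\ge\Delta^*(z)-2^a\,\mathbb E^*_{r,m}\big[(r^2/W)e^{-W/2}\big].\tag{22}$$
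The factor $e^{-W/2}$ replaces $m$ by $Lm$, where $L=\sqrt{1+m^{-2}}\ge16$. By (17) and (19),
$$\mathbb E^*_{r,m}\big[(r^2/W)e^{-W/2}\big]=\big(d+Lz+\Delta^*(Lz)\big)\,e^{-(L-1)z}\,\frac{\Psi(Lz)}{\Psi(z)}.$$

In this range $z\ge1/2$, $d\le4z$, $\Delta^*\le2z$, $a\le z$ and $p\le2z$. Also $\Psi(Lz)\le L^p\Psi(z)$, and (20) gives $\Delta^*(z)\ge1/(4z)$. The right side of (22) is thus at least
$$\frac1{4z}\Big(1-4(L+6)z^2\beta^z\Big),\qquad\beta=2L^2e^{1-L}.$$
Since $\beta<e^{-4}$, the function $z^2\beta^z$ decreases on $[1/2,\infty)$. Therefore $4(L+6)z^2\beta^z\le(L+6)\sqrt\beta$. The last quantity decreases in $L\ge16$ and is below $0.3$ at $L=16$. This proves the claim.

**Lower bound for $z\le\tau$.** Suppose that $\Delta_m(r)<0$. Then (17) gives $\mathbb E_{r,m}[1/W]<m^2(d+z)/z^2$, and (18) gives $z>2\mathbb E_{r,m}[s(W)]$. The lower bound in (21) is a convex decreasing function of $1/w$. By Jensen's inequality,
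$$z>2\sigma+\frac{2az^2}{(a+1)m^2(d+z)+z^2}.$$
It follows that $z>2\sigma$ and
$$m^2>J(z):=\frac{2\tau-z}{a+1}\cdot\frac{z^2}{(d+z)(z-2\sigma)}.$$

**Conclusion.** Combining the two ranges, with the convention $\inf\emptyset=\infty$, we obtain
$$R_d^2\ge\min\Big(\frac1{256},\ \inf_{2\sigma<z\le\tau}J(z)\Big).$$
The first factor of $J$ is at least $\tau/(\tau+1)\ge1/3$. The second is at least $8\sigma/(d+8\sigma)$, because $(z-2\sigma)/z^2\le1/(8\sigma)$. This proves the lower bound in (13).

For the asymptotics, let $d$ be large. We have
$$J(z)\ge\frac{2\tau-64}{\tau+1}\cdot\frac{8\sigma}{d+8\sigma}\quad\text{if }z\le64,\qquad J(z)\ge\frac{z}{3(d+z)}\ge\frac{64}{3(d+64)}\quad\text{if }z>64.$$
Since $\tau\ge(d-1)/2$ and $64/3>16\sigma$, it follows that $R_d^2\ge(16\sigma+o(1))/d$, uniformly in $\tau$. This matches the upper bound. ∎
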